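# Extra Centers in Distributed Clustering with Outliers: A Staircase of Communication Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sadeqi Azer and Zhang solve $k$-means/median with $t$ outliers on $s$ sites in one round, using $\tilde O(sk+t)$ communication for randomly partitioned data and $\tilde O(sk+st)$ for adversarially partitioned data. We ask how far these bounds can fall if the coordinator outputs only centers and may open $\beta k$ of them, but may discard no extra points. We assume at most $n$ points of polylogarithmic description length, polynomial aspect ratio, and $sk\le t\le n/3$.

For adversarial partitions, the one-round cost of a constant approximation is $\tilde\Theta(sk+st/\beta^2)$, for $\beta$ up to a small multiple of $s/\log n$. For random partitions the answer is a staircase. Fix an integer $j\ge1$ and an exponent $\theta$ with $1-\frac1j<\theta<1-\frac1{j+1}$. If $\beta=s^\theta$, $s=n^{\Omega(1)}$ and $t\ge ks^j$, the cost is $\tilde\Theta(t/\beta^j)$. For large $t$ it therefore drops by a polynomial factor at each of $\beta=s^{1/2},s^{2/3},s^{3/4},\dots$. If $t\ge ks^{j+1}$, the same bound holds with unlimited interaction. The lower bounds hold on the line and for every finite approximation ratio.

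## 1 Introduction

In distributed clustering of noisy data, most of the communication can go to points that are eventually thrown away. A site cannot tell an outlier from a member of a small cluster whose other members are stored elsewhere. The algorithm of Chen, Sadeqi Azer and Zhang [CSZ18] therefore forwards all doubtful points, and its cost is linear in the number of outliers.

The known remedy is to discard more points than allowed [GLZ17, GL18]. In this paper we study the other natural relaxation, which keeps the outlier budget and opens more centers.

**Definition 1 ($(k,t)$-means/median with extra centers).** For a multiset $X$ in a metric space and a set $C$ of centers, let
$$\mathrm{cost}(C)=\min_{O\subseteq X,\ |O|\le t}\ \sum_{x\in X\setminus O}d(x,C)^z,$$
where $z=1$ for median and $z=2$ for means. Let OPT be the least cost of $k$ centers. A *$\beta$-protocol* with ratio $\gamma$ outputs at most $\beta k$ centers, and for every $X$ their cost is at most $\gamma\cdot\mathrm{OPT}$ with probability at least $2/3$.

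As in [GL18], the outliers are not listed. They are the $t$ points farthest from $C$.

**Computation Model.** Site $i\in[s]$ holds a part $A_i$ of $X$. The partition is either adversarial or random. In the random case each point independently picks a uniform site, and the success probability includes this choice. In a one-round protocol, site $i$ sends the coordinator a message of prescribed length $\ell_i\ge0$, and the cost is $\ell=\sum_i\ell_i$. Our lower bounds count bits and allow public coins. Our upper bounds count words, each holding a point or $O(\log n)$ bits.

We assume throughout that
$$|X|\le n,\qquad s\ge2,\qquad sk\le t\le n/3,\qquad 1\le\beta\le n,$$
that $n$ is large, and that nonzero distances between possible input points lie in $[1,\Delta]$ with $\Delta\le\mathrm{poly}(n)$. The range $t\ge sk$ is where the outlier term dominates $sk+t$. Tildes hide powers of $\log n$.

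**Our Contributions.** For $1\le b\le s$, call an integer $j\ge1$ *admissible* for $b$ if $b^j\ge s^{j-1}$. Define
$$\Psi(b)=\inf_{j\text{ admissible for }b}\frac{ks^j+t}{b^j},\qquad \Phi(\beta)=\inf_{1\le b\le\min\{\beta,s\}}\big(bk+\Psi(b)\big).$$

1. For random partitions, the one-round cost is $\Phi(\beta)$, up to polylogarithmic factors in both the cost and $\beta$ (Theorems 1 and 4). This gives the staircase (Corollary 1).
2. For adversarial partitions, it is $\tilde\Theta(sk+st/\beta^2)$ when $\beta\le s/(c\log n)$, for a constant $c$ (Theorems 2 and 5).
3. When $t$ is large enough, the staircase persists with any number of rounds, even with broadcast (Theorem 3).

In particular, for $s=n^{\Omega(1)}$ both bounds of [CSZ18] are optimal up to polylogarithmic factors, even against protocols that open $k\cdot\mathrm{polylog}\,n$ centers. Polynomially many extra centers give polynomial savings.

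The steps have a simple explanation. Extra centers placed on outliers can make up for missing clusters of size below $\beta$, so only larger clusters must be found. A cluster of size $\beta$ puts $j$ points on some common site roughly when $\beta^j\ge s^{j-1}$. It then creates about $\beta^j/s^{j-1}$ such collisions, while outliers in small clumps create about $t/s^{j-1}$. One must inspect $t/\beta^j$ collisions to find it.

Because of the polylogarithmic slack in $\beta$, our bounds need not match near the jumps or for polylogarithmic $s$. Our algorithms take polynomial time, but we do not claim the $\tilde O(nk)$ time of [CSZ18], and we report no experiments.

**Related Work.** Guha, Li and Zhang [GLZ17] achieve $\tilde O(sk+t)$ for adversarial partitions in two rounds, and remove the dependence on $t$ by discarding $(2+\epsilon)t$ points. Guo and Li [GL18] reduce this to $(1+\epsilon)t$ in Euclidean space. They also prove that two sites need $\Omega(t)$ bits when neither budget is relaxed. Awasthi et al. [ABB+19] obtain $\tilde\Theta(sk+t)$ for stable instances. For clustering without outliers, see [CSWZ16, CWWZ26]. Extra centers with an exact outlier budget have been used in centralized algorithms [FKRS18]. We know of no earlier tradeoff between $\beta$ and the communication spent on outliers.

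The closest lower bound is that of Chakrabarti, Cormode and McGregor [CCM08] for randomly partitioned multiparty disjointness. It requires the number of players to be at least quadratic in the planted multiplicity, which corresponds to our first step. Our proofs use the Hellinger distance method of Bar-Yossef et al. [BJKS04], and the interactive bound uses an inequality of Braverman et al. [BGM+16]. Counting local collisions is a known tool for random-order streams [BVWY18]. Our algorithms also use ideas from [G85, CKMN01].

## 2 Preliminaries

Table 1 collects the notation. Copies of a point count as different elements.

| Symbol | Meaning |
|---|---|
| $\mathrm{Poi}(a)$ | Poisson distribution with mean $a$ |
| $h^2(\mu,\nu)$ | squared Hellinger distance, $1-\sum_x\sqrt{\mu(x)\nu(x)}$ |
| $I(\cdot\,;\cdot)$ | mutual information, in nats |
| $u_C(\rho)$ | number of points of $X$ farther than $\rho$ from $C$ |
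| $\rho$-separated | all pairwise distances exceed $\rho$ |
| $\mathcal R$ | the radii $0,1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$ |

*Table 1: Notation.*

Recall that $h$ is a metric, $h^2$ is subadditive over products, total variation distance is at most $\sqrt2\,h$, and KL divergence is at least $2h^2$. For independent $Y_v$, the sum $\sum_vI(Y_v;T)$ is at most the entropy of $T$.

**Lemma 1.** Let $Y$ be a nonnegative integer variable with $\Pr[Y=0]\ge1/e$, and let $\mu_y$ be the law of $T$ given $Y=y$. Then $\sum_{y\ge1}\Pr[Y=y]\,h^2(\mu_y,\mu_0)\le e\,I(Y;T)$.

*Proof.* Let $\mu$ be the law of $T$. Since $h^2(\mu_y,\mu_0)\le2h^2(\mu_y,\mu)+2h^2(\mu_0,\mu)$, the sum is at most $2e\sum_{y\ge0}\Pr[Y=y]\,h^2(\mu_y,\mu)\le e\,I(Y;T)$. ∎

**Lemma 2 ([BGM+16, Theorem 3.1], weakened).** Let $\mu_1\le\kappa\mu_0$ pointwise. Suppose players receive independent samples $Y$ from $\mu_a$, for $a\in\{0,1\}$, and run a private-coin broadcast protocol whose transcript $T$ has law $\Pi_a$. Then $h^2(\Pi_0,\Pi_1)=O(\kappa)\cdot I(Y;T)$, with the information measured under $a=0$.

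Let $\mathrm{FF}(P,q)$ be the first $q$ elements of a farthest-first traversal of $P$, or all of $P$ if $|P|<q$.

**Lemma 3 ([G85]).** (a) Either all of $P$ is within $\rho$ of $\mathrm{FF}(P,q)$, or $\mathrm{FF}(P,q)$ extends to a $\rho$-separated subset of $P$ of size $q+1$. (b) If $P$ has a $2\rho$-separated subset of size $q'\le q$, then the first $q'$ elements chosen are $\rho$-separated.

**Lemma 4 ([CKMN01]).** Given $A$ and $\rho\ge0$, one can find in polynomial time at most $k$ points of $A$ whose $3\rho$-balls cover at least as many points of $A$ as the $\rho$-balls around any $k$ points of $A$.

We also use Chernoff bounds. They remain valid for sampling without replacement, and for the number of bins that receive at least $j$ independently thrown balls, by negative association [DR98].

## 3 The Lower Bound Construction

All instances in this section lie in $\{1,\dots,n^6\}\subset\mathbb R$. We invoke correctness only when $\mathrm{OPT}=0$, so the results hold for both objectives and every finite ratio.

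### 3.1 The Instance

Let $\lambda=\lceil5\log_2n\rceil$, $V=t+\lceil k/4\rceil$ and $\epsilon=k/(8V)$. Split the universe into $n$ blocks of $n^5$ integers, and choose an independent uniform location $Z_v$ in each block $v$.

The instance has $V$ *groups*. Group $v$ independently draws a type, and site $i$ receives $Y_{i,v}$ copies of $Z_v$. Given the types, all counts are independent:

| Type | Probability | Law of $Y_{i,v}$ |
|---|---|---|
| light | $1-2\epsilon$ | $\mathrm{Poi}(1/s)$ |
| heavy | $\epsilon$ | $\mathrm{Poi}(1)$ |
| planted | $\epsilon$ | $Q$ |

There are two versions, each with an integer parameter $m\le s$.

- In the *random version*, $Q=\mathrm{Poi}(m/s)$. Given the types, locations and group sizes, the points are then randomly partitioned.
- In the *adversarial version*, $m=s$ and $Q$ is the point mass at 1.

Write $\Gamma$ for the types and locations. A site holding more than $n$ points sends an arbitrary fixed message.

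### 3.2 The Analysis

We will prove the following two theorems, in which $c$ is an absolute constant.

**Theorem 1.** Every one-round $\beta$-protocol for random partitions costs $\Omega\big(\Phi(c\beta\log n)/\log n\big)$ bits.

**Theorem 2.** Every one-round $\beta$-protocol for adversarial partitions costs at least $sk$ bits. If $\beta\le s/(c\log n)$, it also costs $\Omega\big(st/(\beta^2\log^3n)\big)$ bits.

We first observe that short messages can name only a few locations.

**Lemma 5.** For a deterministic protocol of cost $\ell$, with probability at least $1-n^{-3}$ no possible output contains more than $\ell$ of the $Z_v$. Consequently every one-round $\beta$-protocol has $\ell\ge k$, and in the adversarial case $\ell_i\ge k$ for every $i$.

*Proof.* A fixed output contains each $Z_v$ independently, and the probabilities sum to at most $\beta k/n^5\le n^{-3}$. It thus contains $\ell+1$ of them with probability at most $n^{-3(\ell+1)}$. There are at most $2^\ell$ outputs.

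For the consequences, take $X=\{Z_1,\dots,Z_{t+k}\}$ and fix the coins by averaging. A solution of cost zero contains $k$ of these points. In the adversarial case give all of $X$ to site $i$, so that the other messages are constant. ∎

Now consider a $\beta$-protocol and the corresponding version of the instance, with
$$64\lambda\min\{\beta,\ell/k\}\le m\le s.\tag{1}$$
Define three events.

- $F$: at most $k$ groups are not light, at least $k/16$ are planted, and the number of light groups is within $8\sqrt t$ of $t$.
- $E$: there are exactly $t$ light points.
- $G$: both $E$ and $F$ hold, light groups have size at most $\lambda$, heavy groups have size at most $2s$, and planted groups have size in $[m/2,2m]$.

**Lemma 6.** $\Pr[G]=\Omega(1/\sqrt t)$.

*Proof.* If $k\ge64$, Chebyshev's inequality puts the number of non-light groups within $2\sqrt k$ of $k/4$ with probability at least $15/16$. It also gives at least $k/16$ planted groups with probability at least $1/2$. If $k<64$, then with constant probability exactly $k$ groups are planted and none is heavy. So $\Pr[F]=\Omega(1)$.

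Given types satisfying $F$, the number of light points is $\mathrm{Poi}(a)$ with $a\ge t-k\ge t/2$ and $|a-t|\le8\sqrt t$. By Stirling's formula it equals $t$ with probability $\Omega(1/\sqrt t)$. By Poisson tail bounds, the size conditions fail with probability at most $n^{-3}$. ∎

On $G$ we have $|X|\le t+2sk\le n$ and $\mathrm{OPT}=0$. Fix the coins so that the protocol succeeds with probability at least $2/3$ given $G$. Let $H$ be the number of planted locations in its output $C$.

**Lemma 7.** $\mathbf E[H\cdot\mathbf 1_{E\cap F}]=\Omega(k/\sqrt t)$.

*Proof.* With probability $\Omega(1/\sqrt t)$, the event $G$ holds, the protocol succeeds, and the conclusion of Lemma 5 holds. Then $C$ contains at most $\min\{\beta k,\ell\}$ group locations. By (1) it covers at most $mk/64$ light points.

There are exactly $t$ light points, and at most $t$ points are uncovered. So at most $mk/64$ planted points are uncovered. Hence at most $k/32$ planted groups are missed, and $H\ge k/32$. ∎

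The event $E$ is essential, since slack in the outlier budget would let the protocol drop the planted groups. But $E$ is rare, and conditioning on it makes the sites dependent. We handle this by attaching a count to each message.

**Definition 2 (Influence).** Fix $\Gamma$. Let $M_i$ be the message of site $i$, and let $N_{i,v}$ be its number of light points outside group $v$. Let $\mu_{i,v}^{y,\sigma}$ be the law of $(M_i,N_{i,v}+\sigma)$ when $Y_{i,v}$ is set to $y$. Define
$$D_{i,v}(y)=\min_{\sigma\in\{0,y\}}h^2\big(\mu_{i,v}^{y,\sigma},\mu_{i,v}^{0,0}\big),\qquad \delta_y=\frac1V\sum_v\sum_i\mathbf E_\Gamma\,D_{i,v}(y).$$

Note that $0\le\delta_y\le s$, and that $D_{i,v}(y)$ does not depend on the type of $v$. We bound the influences from both sides.

**Lemma 8 (upper bound).** $\sum_{y\ge1}(k+t/s^y)\,\delta_y/y!=O(\ell\log n)$.

*Proof.* If $\ell_i=0$, then $D_{i,v}(y)=0$, by taking $\sigma=0$. Otherwise let $T_i$ consist of $M_i$ and the number of light points at site $i$. Given $\Gamma$, its entropy is $O(\ell_i\log n)$ and the counts are independent. Hence
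$$\sum_vI(Y_{i,v};T_i\mid\Gamma)=O(\ell_i\log n).$$

Given $\Gamma$ and $Y_{i,v}=y$, the law of $T_i$ is $\mu_{i,v}^{y,y}$ if $v$ is light and $\mu_{i,v}^{y,0}$ if $v$ is heavy. Lemma 1 applies in both cases. Averaging over the type of $v$ gives
$$e\,I(Y_{i,v};T_i\mid\Gamma)\ge\sum_{y\ge1}\frac{(1-2\epsilon)s^{-y}+\epsilon}{e\cdot y!}\;\mathbf E\,D_{i,v}(y).$$
Sum over $v$ and $i$, using $V(1-2\epsilon)\ge t$ and $V\epsilon=k/8$. ∎

**Lemma 9 (lower bound).** $\sum_{y\ge1}Q(y)\,\delta_y\ge c_0$ for an absolute constant $c_0>0$.

*Proof.* Fix a $\Gamma$ that satisfies $F$ and in which $v$ is planted. Also fix the counts $y_1,\dots,y_s$ of group $v$. Let $\sigma_i$ attain the minimum in $D_{i,v}(y_i)$, and put $\mu_i=\mu_{i,v}^{y_i,\sigma_i}$ and $\nu_i=\mu_{i,v}^{0,0}$.

Let $B$ be the set of $s$-tuples of pairs whose messages lead to $Z_v\in C$ and whose second components sum to $t+\sum_i\sigma_i$. Then $(\bigotimes_i\mu_i)(B)$ is the conditional probability that $Z_v\in C$ and $E$ holds.

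Split the sites into two parts of at least $s/3$ sites each. Under either the $\mu_i$ or the $\nu_i$, the second components in one part sum to a constant plus a Poisson variable of mean at least $t/6$. Thus, whatever the pairs in the other part are, $B$ has conditional probability $O(1/\sqrt t)$.

Replace the $\mu_i$ by the $\nu_i$ one part at a time. Each replacement changes the probability of $B$ by at most $O(1/\sqrt t)$ times the total variation distance on that part. Therefore
$$\Big(\bigotimes_i\mu_i\Big)(B)\le\pi_v+O(1/\sqrt t)\Big(\sum_iD_{i,v}(y_i)\Big)^{1/2},$$
where $\pi_v$ is the probability, given $\Gamma$, that $Z_v\in C$ when group $v$ is deleted. After this deletion the output is independent of $Z_v$, so $\mathbf E\,\pi_v\le n^{-3}$.

The right side is nonnegative and does not depend on the type of $v$. Averaging, summing over $v$ and applying Jensen's inequality, we obtain
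$$\mathbf E[H\cdot\mathbf 1_{E\cap F}]\le\frac k8\bigg(n^{-3}+O(1/\sqrt t)\Big(\sum_{y\ge1}Q(y)\delta_y\Big)^{1/2}\bigg).$$
The claim follows from Lemma 7. ∎

*Proof of Theorem 1.* Let $m=\lceil64\lambda\min\{\beta,\ell/k\}\rceil$ and $b=c_1m$, where the constant $c_1\ge2$ satisfies $\sum_{y\ge2}c_1^{-y}\le c_0/2$. Then $b\le c\beta\log n$. Since $\ell\ge k$, we also have $bk=O(\ell\log n)$.

If $b>s$, then $\Phi(c\beta\log n)\le sk+\Psi(s)=sk+k=O(\ell\log n)$, and we are done. Otherwise (1) holds. For $y$ not admissible for $b$, we have $y\ge2$ and
$$Q(y)\delta_y\le sQ(y)\le s(m/s)^y<c_1^{-y}.\tag{2}$$
So the admissible $y$ contribute at least $c_0/2$ in Lemma 9. For each of them,
$$Q(y)\le\frac{(b/s)^y}{y!}\le\frac{k+t/s^y}{\Psi(b)\,y!}.$$
Lemma 8 now gives $\Psi(b)=O(\ell\log n)$. Hence $\Phi(c\beta\log n)\le bk+\Psi(b)=O(\ell\log n)$. ∎

*Proof of Theorem 2.* The bound $sk$ follows from Lemma 5. Let $m=\lceil64\lambda\beta\rceil\le s$. Keep the $m$ sites with the shortest messages, and leave the others empty. This gives an $m$-site protocol of cost $\ell'\le m\ell/s$.

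Use the adversarial version on these $m$ sites. Lemma 9 gives $\delta_1\ge c_0$, so Lemma 8 gives $t/m=O(\ell'\log n)$. Thus $\ell=\Omega(st/(m^2\log n))$. ∎

### 3.3 An Extension to Many Rounds

**Theorem 3.** There is a constant $c$ with the following property. Let $b=c\beta\log n\le s/2$, and let $J$ be the largest integer admissible for $b$. If a $\beta$-protocol for random partitions uses at most $\ell$ bits, with any number of rounds and with broadcast, then $\ell+s\log n=\Omega(t/b^J)$.

*Proof.* Let $m=\lceil512\lambda\beta\rceil$ and $M=\lfloor km/128\rfloor$. Choose $c$ so that $b/m$ exceeds a large constant.

Take $2t$ groups at locations $1,\dots,2t$. Each is planted with probability $k/(16t)$ and light otherwise, with counts as in the random version. The sites announce their sizes, capped at $n$, using $O(s\log n)$ bits. With public coins they retain a uniformly random set of $t+M$ points, giving up if this is impossible or a cap is reached. They then run the protocol. Given the group sizes before and after this step, the retained points are randomly partitioned.

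As in Lemma 6, with constant probability between $k/16$ and $k$ groups are planted. Given this, Chernoff bounds show that with probability $1-o(1)$:

- there were between $3t/2$ and $5t/2$ points;
- each light group has at most $\lambda$ points;
- each planted group retains between $m/8$ and $2m$ points.

Then $\mathrm{OPT}=0$, and a correct output covers at least $M$ points. Light groups supply at most $\lambda\beta k\le M/2$ of them, so $\Omega(k)$ planted locations are output.

Thus, on average over $v$, $\Pr[v\in C\mid v\text{ planted}]$ is at least an absolute constant, whereas $\Pr[v\in C\mid v\text{ light}]\le\beta/s=o(1)$. Let $\mu_1$ be $Q$ conditioned on $\{0,\dots,J\}$. By the calculation in (2), a constant gap remains when the counts of $v$ are drawn from $\mu_1$ instead of $Q$. Moreover $\mu_1\le2m^J\mu_0$, where $\mu_0=\mathrm{Poi}(1/s)$.

Given the public coins and the other groups' types, the other groups' counts act as private coins. Lemma 2 and Jensen's inequality show that, given all types and public coins, the transcript has information $\Omega(m^{-J})$ about the counts of an average group. The groups are conditionally independent, so $\ell+O(s\log n)=\Omega(t/m^J)$. ∎

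## 4 Distributed Clustering with Extra Centers

We now give matching algorithms for any metric space. We first reduce the problem to covering at a single radius, then treat random partitions, and finally adversarial ones.

Let $L=\lceil c\log n\rceil$ for a sufficiently large constant $c$. Events said to hold *with high probability* (w.h.p.) fail with probability $e^{-\Omega(L)}$, which permits all the union bounds below.

Let $C^*$ be the best $k$ centers among the input points, so that $\mathrm{cost}(C^*)\le2^z\,\mathrm{OPT}$. For $r\in\mathcal R$, split the points within $r$ of $C^*$ into $k$ *clusters* by nearest center. In this section, call the other $u=u_{C^*}(r)$ points *outliers*. A set *covers* the points within $68r$ of it.

**Lemma 10.** Suppose that for every $r\in\mathcal R$, the set $C$ leaves at most $\max\{t,u\}$ points uncovered if $u\le2t$, and at most $2u$ otherwise. Then $\mathrm{cost}(C)=O(\mathrm{OPT})$.

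*Proof.* The hypothesis implies $(u_C(68r)-t)_+\le3(u_{C^*}(r)-t)_+$. For $\rho\ge0$, the largest $r\in\mathcal R$ with $68r\le\rho$ satisfies $u_{C^*}(r)\le u_{C^*}(\rho/136)$. Since
$$\mathrm{cost}(C)=\int_0^\infty z\rho^{z-1}\,(u_C(\rho)-t)_+\,d\rho,$$
we get $\mathrm{cost}(C)\le3\cdot136^z\,\mathrm{cost}(C^*)$. ∎

By Lemma 4 with $\rho=2r$, site $i$ can find a set $G_i$ of at most $k$ points with the following property: the set $R_i$ of its points farther than $6r$ from $G_i$ is no larger than its set of outliers. Opening every $G_i$ for every $r$ therefore satisfies Lemma 10. This *basic protocol* uses $O(sk\log n)$ centers and words on any partition.

### 4.1 Random Partitions

Fix $1\le b\le s$ and an admissible $j$. We may assume $j\le\lceil\log_2n\rceil\le L/32$, because lowering $j$ to $\lceil\log_2n\rceil$ keeps it admissible and at most doubles $(ks^j+t)/b^j$. Set
$$m=\lceil b\rceil L^2,\quad K=km,\quad s'=\lceil(s/b)^j\rceil,\quad q=2\Big\lceil2k+\frac{16L^2t}{s^j}+\frac{32KL}{s'}\Big\rceil.$$
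Admissibility gives $s'\le s$. If $m>s/100$ we use the basic protocol, which then needs only $\tilde O(bk)$ centers and words. Otherwise $K\le t/100$, and we use Algorithm 1.

> **Algorithm 1: Collision-Summary**
>
> For each level $g\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$:
>
> 1. Every point is *kept* independently with probability $1/g$.
> 2. Each site $i\le8m$ sends $\mathrm{FF}(\text{its kept points},6kL)$. All these points become centers.
> 3. For each $r\in\mathcal R$:
>    - (a) A kept point is *dense* if its site has at least $j$ kept points within $2r$ of it, counting itself. Each site $i\le s'$ *reports* $\mathrm{FF}(\text{its dense points},q)$.
>    - (b) The coordinator opens each reported point independently with probability $64KL/(s'q)$.
>    - (c) A reported point is *popular* if at least $L$ reported points lie within $26r$ of it. The coordinator opens $\mathrm{FF}(\text{popular points},3K)$.

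Step 2 handles radii with many outliers, and it pays for small clusters.

**Lemma 11.** W.h.p., the centers of Step 2 leave at most $2u$ points uncovered if $u>2t$, and they cover at least $K$ outliers if $u\ge t/2$.

*Proof.* Let $u>2t$. A point is kept at one of the first $8m$ sites with probability $8m/(sg)$. Since $u>2sk$, some level puts this probability in $[kL/u,2kL/u]$. At that level, w.h.p. these sites keep at most $5kL$ outliers, and they keep a point of every cluster of size at least $u/k$.

A $2r$-separated set has at most one point per cluster. By Lemma 3(a), every point kept at these sites is within $2r$ of a center. So all clusters of size at least $u/k$ are covered, which proves the first claim.

For the second claim, mark $\lceil sk/2\rceil$ outliers and take $g=1$. W.h.p. the first $8m$ sites receive at least $K$ marked points in total, and at most $5kL$ each. By Lemma 3(a), the centers from such a site either cover all its points or include $5kL$ of its outliers. In both cases they cover at least as many of its outliers as it has marked points. ∎

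Step 3 either finds the large clusters or pays for them.

**Lemma 12.** Fix a level $g$ and a radius $r$ with $u\le2t$. With probability at least $1-2/L^2$, the centers of Step 3 cover either all clusters of size at least $mg$, or at least $2Kg$ outliers.

*Proof.* We first note that w.h.p. the following holds.

$(*)$ Every $S\subseteq X$ with $|S|\le2K$ that covers at least $2KL$ kept outliers covers at least $2Kg$ outliers.

Indeed, a set covering fewer than $2Kg$ outliers covers $2KL$ kept ones with probability at most $(e/L)^{2KL}$, and there are at most $(n+1)^{2K}$ sets.

Call a point *far* if its distance to $C^*$ exceeds $3r$. The $2r$-ball around a far point contains only outliers. Call a site $i\le s'$ *crowded* if it has a $12r$-separated set of $q/2$ far dense points. Crowdedness depends only on the sites and coins of the outliers.

*Case 1: at least $s'/2$ of these sites are not crowded.* At such a site, every $12r$-separated set of dense points has fewer than $q/2+k\le q$ elements. By Lemma 3(a), each of its dense points is within $12r$ of its report.

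Condition on the sites and coins of the outliers, and fix $mg$ points of a cluster with center $c^*$. A given site receives and keeps at least $j$ of them with probability at least
$$\binom{mg}{j}(sg)^{-j}\Big(1-\frac1{sg}\Big)^{mg}\ge\frac12\Big(\frac m{js}\Big)^j\ge\frac{L^2}{2js'}\ge\frac{16L}{s'}.$$
W.h.p. this happens at $L$ or more uncrowded sites. The kept points there are dense, so each of these sites reports a point within $13r$ of $c^*$. These reported points are popular.

If every popular point is within $54r$ of the centers of Step 3(c), then every such cluster is covered. Otherwise those $3K$ centers are $54r$-separated, and at least $2K$ of them are farther than $27r$ from $C^*$. Their $26r$-balls are disjoint, and each contains $L$ kept outliers. Now apply $(*)$.

*Case 2: at least $s'/2$ sites are crowded.* By Lemma 3(b), the first $q/2$ points reported by a crowded site are $6r$-separated. At most $k\le q/4$ of them are not far. So at least $s'q/8$ far points are reported in total.

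Call a far point *thin* if its $2r$-ball contains fewer than $g$ points of $X$. A thin point is dense at one of the first $s'$ sites with probability at most
$$\frac{s'}{sg}\cdot g^{j-1}(sg)^{-(j-1)}\le\frac{s'}{s^j}.$$
There are at most $2t$ thin points. By Markov's inequality, outside an event of probability $1/L^2$, at most $2L^2ts'/s^j\le s'q/16$ of them are reported. Then w.h.p. Step 3(b) opens a set $T$ of at least $2KL$ far points that are not thin.

Let $S$ be a maximal $4r$-separated subset of $T$. If $|S|\ge2K$, its disjoint $2r$-balls contain at least $2Kg$ outliers. Otherwise $(*)$ applies, because $S$ covers $T$. ∎

**Theorem 4.** Let $1\le b\le s$, and let $j$ be admissible for $b$. For random partitions there is a polynomial-time one-round protocol with constant ratio that opens $O(bk\log^5n)$ centers and sends $\tilde O\big(bk+(ks^j+t)/b^j\big)$ words.

*Proof.* There are at most $L^2/100$ pairs $(r,g)$. So the conclusions of Lemmas 11 and 12 all hold with probability at least $0.9$. We check the hypothesis of Lemma 10. The case $u>2t$ is Lemma 11.

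Let $u\le2t$, and let $w$ be the largest size of a cluster that is not fully covered, with $w=0$ if there is none. The number of uncovered points is at most
$$u+kw-(\text{number of covered outliers}).\tag{3}$$

- If $w\ge m$, choose $g$ with $mg\le w<2mg$. Lemma 12 gives $2Kg>kw$ covered outliers.
- If $w<m$ and $u\ge t/2$, Lemma 11 gives $K>kw$ covered outliers.
- If $w<m$ and $u<t/2$, then (3) is at most $t/2+K\le t$.

W.h.p. Step 3(b) opens at most $128KL$ centers per pair, and we truncate it at that number. So $O(KL^3)$ centers are opened in all. The communication is $\tilde O(K+s'q)$, and $s'\le2(s/b)^j$. ∎

**Corollary 1.** Fix an integer $j\ge1$ and $\theta\in\big(1-\frac1j,\,1-\frac1{j+1}\big)$. Let $s=n^{\Omega(1)}$, $\beta=s^\theta$ and $t\ge ks^j$. In the worst case over metric spaces with $\mathrm{polylog}\,n$-bit points, constant-ratio $\beta$-protocols for random partitions have one-round complexity $\tilde\Theta(t/\beta^j)$. If $t\ge ks^{j+1}$, this also holds for any number of rounds.

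*Proof.* Let $b$ be within a polylogarithmic factor of $\beta$. Its largest admissible integer is $j$, so $b^{j+1}<s^j$ and $bk\le t/b^j$. Smaller values of $b$ admit no larger integer. Hence $t/b^j\le\Phi(b)\le3t/b^j$, and Theorems 1 and 4 apply. If $t\ge ks^{j+1}$, the term $s\log n$ in Theorem 3 is negligible. ∎

### 4.2 Adversarial Partitions

Here we serve the noisiest sites separately and sample from the rest. Fix an integer $1\le b\le s$, and now let $q=\lceil8L(k+t/b^2)\rceil$.

> **Algorithm 2: Sampled-Summary**
>
> For each $r\in\mathcal R$:
>
> 1. Site $i$ computes $G_i$ and $R_i$. It moves each point outside $R_i$ to the nearest point of $G_i$, and sends $G_i$ with the resulting weights, together with $|R_i|$.
> 2. It sends each point of $R_i$ independently with probability $p_i=\min\{1,q/|R_i|\}$ and weight $1/p_i$, stopping at $2q$ points.
> 3. The $b$ sites with the largest $|R_i|$ are *noisy*, and the others are *quiet*. For each noisy site, the coordinator opens $G_i$ and $2k$ of its sampled points, or all of them if there are fewer.
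> 4. The *score* of a point received from a quiet site is the total weight received from quiet sites within $14r$ of it. The coordinator scans these points by decreasing score. It opens each one that is farther than $42r$ from those already opened in this step, and stops at $9k$ centers.

**Theorem 5.** For adversarial partitions, Algorithm 2 is a polynomial-time one-round protocol with constant ratio. It opens $O(bk\log n)$ centers and sends $\tilde O(sk+st/b^2)$ words.

*Proof.* The two counts are immediate, so we check the hypothesis of Lemma 10. W.h.p. no sample is truncated. Since $\sum_i|R_i|\le u$, every quiet site has $|R_i|\le u/b$.

Put $\eta=0$ if all quiet sites have $p_i=1$, and $\eta=Lu/(bq)$ otherwise. Consider any ball of radius $7r$ or $14r$ centered in $X$, and suppose it contains $a$ points of quiet sites after the move. By Chernoff bounds, w.h.p. the weight received from quiet sites in this ball lies in $[a/2-\eta,\ 2a+\eta]$.

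Let $w$ be the largest number of points at quiet sites in a cluster that is not fully covered. The bound (3) applies to the quiet sites alone. At each noisy site, the number of uncovered points is at most its number of outliers.

Suppose $w>8\eta$. After the move, these $w$ points lie within $7r$ of their center $c^*$. So some point within $7r$ of $c^*$ is received from a quiet site, and its score is at least $w/2-\eta$. It is not within $42r$ of a center, as the cluster would then be covered. Hence Step 4 opened $9k$ points of at least this score.

At least $8k$ of these are farther than $21r$ from $C^*$. Their $14r$-balls are disjoint and, after the move, contain only outliers. Each contains at least $w/4-\eta\ge w/8$ points of quiet sites, whose original positions are within $20r$ of its center. So $kw$ outliers at quiet sites are covered, and at most $u$ points are uncovered overall.

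Suppose instead $w\le8\eta$. If $\eta=0$ we are done. Otherwise every noisy site has $|R_i|>q$, so w.h.p. $2k$ points of its $R_i$ are opened. At most $u-2bk+8\eta k$ points are then uncovered. This is at most $2u$, since $q\ge8Lk$. When $u\le2t$ it is at most $u$, since then $\eta\le b/4$. ∎

For $\beta=O(\log n)$, the algorithm of [CSZ18] already matches Theorem 2 up to polylogarithmic factors. Theorem 5 matches it for all larger $\beta\le s/(c\log n)$. Once $\beta$ exceeds a large multiple of $s\log n$, the basic protocol matches the remaining bound $sk$.

## References

- [ABB+19] P. Awasthi, A. Bakshi, M.-F. Balcan, C. White, D. Woodruff. Robust communication-optimal distributed clustering algorithms. ICALP 2019.
- [BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016; arXiv:1506.07216.
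- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BVWY18] V. Braverman, E. Viola, D. Woodruff, L. Yang. Revisiting frequency moment estimation in random order streams. ICALP 2018.
- [CCM08] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.
- [CKMN01] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
- [CSWZ16] J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. NIPS 2016.
- [CSZ18] J. Chen, E. Sadeqi Azer, Q. Zhang. A practical algorithm for distributed clustering and outlier detection. NeurIPS 2018.
- [CWWZ26] V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615.
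- [DR98] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. Random Structures & Algorithms, 1998.
- [FKRS18] Z. Friggstad, K. Khodamoradi, M. Rezapour, M. Salavatipour. Approximation schemes for clustering with outliers. SODA 2018.
- [G85] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science, 1985.
- [GL18] X. Guo, S. Li. Distributed $k$-clustering for data with heavy noise. NeurIPS 2018.
- [GLZ17] S. Guha, Y. Li, Q. Zhang. Distributed partial clustering. SPAA 2017.
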